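# THE CONSTRUCTION OF OPTIMAL SEARCH TREES AND HUFFMAN CODES IS A SUBMODULAR OPTIMIZATION PROBLEM OVER LATTICES OF FULL $r$-ARY TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker and Ram showed that the ascending path-length sequences of binary trees form a lattice, the imbalance lattice, on which weighted path-length is submodular for positive descending weights. We derive this from a stronger theorem in which nothing is sorted and nothing is summed. For every $r\ge 2$, the ordered full $r$-ary trees with $n$ leaves form a lattice when compared by their partial Kraft sums. On this lattice every nondecreasing convex function of the depth of a *single leaf* is submodular, and so is every nondecreasing function of the depth of a *single key*. Thus the costs of binary search trees and binary alphabetic codes are submodular for arbitrary nonnegative weights. We deduce that the imbalance lattice exists for every $r$, and that weighted path-length is submodular on it whenever the weights are nonnegative and $w_j\ge w_{j+r}$. For binary trees with at least ten leaves we determine exactly which real weights give a submodular function, on both lattices.

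**Key words.** Huffman coding, alphabetic codes, optimal search trees, lattices, submodular functions, majorization, tree imbalance, convex penalties, quadrangle inequality.

**AMS subject classifications.** 94A45, 90C27, 90C39, 68P10, 05C05, 06A07

## 1. Introduction.

Huffman codes [10], optimal alphabetic codes [9], and optimal binary search trees [12] all minimize a weighted sum of depths in a tree. The first problem differs from the other two in that the leaves may be permuted, so both the weights and the depths can be sorted in advance.

Parker and Ram [13] found a form of convexity in the sorted problem. They proved that the ascending path-length sequences of binary trees with $n$ leaves form a lattice, the **imbalance lattice**, and that weighted path-length is **submodular** on it when $w_1\ge\cdots\ge w_n>0$. They raised the question of extending their work to larger code alphabets. They also suggested that the lattice operations might be obtained by rounding those of a continuous majorization lattice. Foldes and Radeleczki [6] and Foldes, Parker, and Radeleczki [5] later gave new proofs of the binary lattice property. We know of no earlier strengthening of the submodularity theorem.

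This paper shows that the submodularity is already present before sorting, and that it holds there one term at a time. We work with ordered trees in which every internal node has exactly $r$ children, and compare them by their partial Kraft sums. They form a lattice whose operations are given by rounding. For $r=2$ this is the pruning-grafting lattice of Baril and Pallo [2], and we claim no novelty for the existence of that lattice. Our main result, Theorem 4.1, is that on this lattice, for every $r$, **the depth of each leaf and the depth of each key is submodular**. The same is true of any nondecreasing convex function of a leaf depth, and of any nondecreasing function of a key depth. The weights may therefore come in any order, and every symbol may have its own penalty.

The theorem of Parker and Ram follows by passing from a tree to the least ascending tree above it. The argument gives more than their statement (Theorem 5.3). It works for every $r$, it allows nondecreasing convex penalties, and nonnegative weights need only satisfy $w_j\ge w_{j+r}$.

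For binary trees we then find all the weights that work. On the lattice of ordered trees with $n\ge6$ leaves, weighted path-length is submodular exactly when $w_2,\dots,w_{n-1}\ge0$ (Theorem 4.3). On the imbalance lattice with $n\ge10$ leaves, it is submodular exactly when

$$w_j\ge w_{j+2}\quad(2\le j\le n-5),\qquad w_{n-5}\ge0,\qquad w_{n-4}\ge0$$

(Theorem 5.5). Finally, the proof of the main theorem yields the quadrangle inequality of Yao [15] for full $r$-ary search trees with convex costs (Theorem 6.2).

These results are structural, and we do not claim faster algorithms. Algorithms for convex penalties appear in [1, 7], and a Monge formulation of length-limited Huffman coding appears in [8]. A recent survey of alphabetic codes is [3].

## 2. Cells, Ordered Trees, and Their Costs.

### 2.1. Cells.

Fix an integer $r\ge2$. A **point** is a number in $[0,1]$ of the form $c\,r^{-d}$, with $c,d$ nonnegative integers. A **cell** of **depth** $d$ is an interval

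$$[\,c\,r^{-d},\ (c+1)\,r^{-d}\,]\subseteq[0,1].$$

Each cell splits into $r$ cells of the next depth, its **children**. Two cells whose interiors meet are nested.

For a point $\xi$ with $0<\xi<1$, let $N(\xi)$ be the smallest cell having $\xi$ in its interior. Then $\xi$ is a common endpoint of two children of $N(\xi)$. When $r=2$, it is the midpoint of $N(\xi)$.

The **residue** of $c\,r^{-d}$ is the class of $c$ modulo $r-1$. Since $r\equiv1 \pmod{r-1}$, residues are well defined and additive. The length of every cell has residue 1. For a positive integer $c$,

$$\text{if } c\,r^{-d}\text{ has residue }1,\text{ then } c=1 \text{ or } c\ge r. \tag{2.1}$$

### 2.2. Ordered Trees and Distribution Sequences.

By a **tree** we mean a finite rooted ordered tree that is **full**: every internal node has exactly $r$ children. Identify the root with $[0,1]$, and the children of a node with the children of its cell. The leaves then tile $[0,1]$, and each finite tiling by cells comes from exactly one tree.

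We identify a tree having $n$ leaves with its **distribution sequence** $\mathbf x$, given by

$$0=x_0<x_1<\cdots<x_n=1,$$

where the cell $X_j=[x_{j-1},x_j]$ is the $j$-th leaf from the left. Capital letters are used in the same way for the leaves of other trees. Write $\ell_j(\mathbf x)$ for the depth of $X_j$, and $\boldsymbol\ell(\mathbf x)=\langle\,\ell_1\cdots\ell_n\,\rangle$ for the **path-length sequence**. This sequence is *not* assumed to be sorted. The partial Kraft sum

$$x_j=\sum_{i\le j}r^{-\ell_i}$$

has residue $j$. In particular $n\equiv1\pmod{r-1}$, which we assume throughout.

In a search tree, **key** $j$ (for $1\le j<n$) separates leaves $j$ and $j+1$. It is stored in their lowest common ancestor, which is $N(x_j)$. Write $k_j(\mathbf x)$ for the depth of this node.

Let $\mathcal T_n$ be the set of trees with $n$ leaves, ordered by

$$\mathbf x\le\mathbf y\quad\textbf{iff}\quad x_j\le y_j\ \text{ for all } j.$$

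The **reflection** $\mathbf x^*$, defined by $x_j^*=1-x_{n-j}$, is the mirror image of $\mathbf x$. Reflection reverses the order.

### 2.3. Costs.

For a real function $f$ on the nonnegative integers, put $\Delta f(d)=f(d+1)-f(d)$. The function is **convex** if $\Delta f$ is nondecreasing.

DEFINITION 2.1. *A* **convex cost** *is a function of the form*

$$F(\mathbf x)=\sum_{j=1}^{n}f_j(\ell_j(\mathbf x))+\sum_{j=1}^{n-1}h_j(k_j(\mathbf x)),$$

*where each $f_j$ is nondecreasing and convex, and each $h_j$ is nondecreasing.*

The **weighted path-length**

$$g_{\mathbf w}(\mathbf x)=\sum_{j=1}^n w_j\,\ell_j(\mathbf x)$$

is a convex cost when the weights are nonnegative. For $r=2$, minimizing it over $\mathcal T_n$ is the alphabetic coding problem. Adding terms $h_j(d)=p_j\,(d+1)$ with $p_j\ge0$ gives the optimal binary search tree problem. A depth limit $D$ on any leaf or key is imposed by adding the term $K\max(0,d-D)$ with $K$ large.

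## 3. The Lattice of Ordered Trees.

The element-wise minimum of two trees need not be a tree. In this section we show that it can be rounded down to a tree without losing any lower bound, and without shrinking any interval by a factor of $r$ or more.

For $r=2$, the lattice property and algorithms for the lattice operations are due to Baril and Pallo [2]. Left-to-right rounding of Kraft sums also appears in existence criteria for alphabetic codes, such as Yeung's [16]; see [3]. We give a full proof, since we need every $r$ and we need the depth estimates.

### 3.1. Rounding.

DEFINITION 3.1. *A sequence of points $0=m_0<m_1<\cdots<m_n=1$ is* **left-aligned** *if, for every $j\ge1$, the point $m_j$ has residue $j$ and lies in some cell with left endpoint $m_{j-1}$.*

*Its* **rounding** $\mathbf z=\lfloor\mathbf m\rfloor$ *is defined from left to right. Put $z_0=0$, and let $Z_j=[z_{j-1},z_j]$ be the largest cell with left endpoint $z_{j-1}$ and right endpoint at most $m_j$.*

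Such a cell exists because $z_{j-1}$ is a point and $z_{j-1}\le m_{j-1}<m_j$. Left-alignment has the following consequence for every cell $C$:

$$\text{if } m_{j-1}\text{ is interior to }C,\text{ then } m_j\in C. \tag{3.1}$$

Indeed, a cell starting at $m_{j-1}$ overlaps $C$ and does not contain $C$, so it lies inside $C$.

THEOREM 3.2. *Let $\mathbf m$ be left-aligned and let $\mathbf z=\lfloor\mathbf m\rfloor$.*

(a) *Every cell having $z_j$ in its interior has $m_j$ in its interior.*

(b) *$\mathbf z$ is a tree, and it is the greatest tree in $\mathcal T_n$ that is element-wise at most $\mathbf m$.*

(c) *If $Z_j$ is the last child of its parent, then $z_j=m_j$.*

(d) *If $m_j-m_{j-1}\ge r^{-d}$ for an integer $d$, then $\ell_j(\mathbf z)\le d$.*

(e) *For $0<j<n$, the depth $k_j(\mathbf z)$ is at most the depth of $N(m_j)$.*

*Proof.* (a) We use induction on $j$. No cell has $z_0=0$ in its interior. Let $j\ge1$, and let $C=[\alpha,\beta]$ be a cell with $\alpha<z_j<\beta$. Since $z_j\le m_j$, it suffices to derive a contradiction from $m_j\ge\beta$.

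The cell $Z_j$ overlaps $C$ and does not contain it, so $Z_j$ is a proper subcell of $C$. If $z_{j-1}=\alpha$, then $C$ contradicts the maximality of $Z_j$. So $z_{j-1}$ is interior to $C$, and $C'=N(z_{j-1})$ lies inside $C$. By induction $m_{j-1}$ is interior to $C'$, and by (3.1) $m_j\in C'$. As $m_j\ge\beta$, the point $m_j$ is the right endpoint of $C'$.

Hence $[z_{j-1},m_j]$ is a union of $c$ children of $C'$, where $1\le c\le r-1$. Now $z_{j-1}$ is a sum of $j-1$ cell lengths, so $m_j-z_{j-1}$ has residue 1. By (2.1), $c=1$. Thus $[z_{j-1},m_j]$ is a cell, and $z_j=m_j\ge\beta$, a contradiction.

(b) The point $m_n=1$ is not interior to $[0,1]$, so by (a) neither is $z_n$. Therefore $z_n=1$, and $\mathbf z$ is a tree with $\mathbf z\le\mathbf m$.

Let $\mathbf u\le\mathbf m$ be a tree, and suppose that $j$ is least with $u_j>z_j$. Then $u_{j-1}\le z_{j-1}<z_j<u_j$, so $z_j$ is interior to the cell $U_j$. By (a), $m_j<u_j$, a contradiction.

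(c) Let $C$ be the parent of $Z_j$. Then $z_{j-1}$ is interior to $C$, so $m_{j-1}$ is too, and $m_j\in C$ by (3.1). Since $C$ ends at $z_j\le m_j$, we have $z_j=m_j$.

(d) This is clear if $Z_j=[0,1]$. Otherwise let $C$ be the parent of $Z_j$. Either $z_j$ is interior to $C$, and then so is $m_j$, or $Z_j$ is the last child, and then $m_j=z_j$. In both cases $[z_{j-1},m_j]$ is a proper subinterval of $C$. Therefore

$$r^{-d}\le m_j-m_{j-1}\le m_j-z_{j-1}<r^{\,1-\ell_j(\mathbf z)},$$

which gives $\ell_j(\mathbf z)\le d$.

(e) By (a), $N(m_j)\subseteq N(z_j)$. □

### 3.2. The Lattice Operations.

Write $\min$ and $\max$ for the element-wise operations on sequences.

THEOREM 3.3. *For every $r\ge2$, the ordered set $\mathcal T_n$ is a lattice. Its greatest lower bound (glb) and least upper bound (lub) are*

$$\mathbf x\wedge\mathbf y=\lfloor\min(\mathbf x,\mathbf y)\rfloor,\qquad \mathbf x\vee\mathbf y=(\mathbf x^*\wedge\mathbf y^*)^*.$$

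*Proof.* The sequence $\mathbf m=\min(\mathbf x,\mathbf y)$ increases strictly from 0 to 1, and $m_j$ has residue $j$. If $m_{j-1}=x_{j-1}$ then $m_j\in X_j$, and if $m_{j-1}=y_{j-1}$ then $m_j\in Y_j$. So $\mathbf m$ is left-aligned, and Theorem 3.2(b) gives the glb. Reflection gives the lub. □

Thus $\mathbf x\vee\mathbf y$ is found by rounding $\mathbf M=\max(\mathbf x,\mathbf y)$ upward, from right to left. By reflection, parts (d) and (e) of Theorem 3.2 hold with $\mathbf M$ and $\mathbf x\vee\mathbf y$ in place of $\mathbf m$ and $\mathbf z$. Table 3.1 gives an example.

| tree | path-length sequence | distribution sequence, times 16 |
|---|---|---|
| $\mathbf x$ | ⟨ 2 4 4 3 1 ⟩ | 0 4 5 6 8 16 |
| $\mathbf y$ | ⟨ 3 3 2 2 2 ⟩ | 0 2 4 8 12 16 |
| $\mathbf x\wedge\mathbf y$ | ⟨ 3 3 3 3 1 ⟩ | 0 2 4 6 8 16 |
| $\mathbf x\vee\mathbf y$ | ⟨ 2 3 3 2 2 ⟩ | 0 4 6 8 12 16 |

TABLE 3.1. *Two binary trees and their bounds. In the lub, $5/16$ is rounded up to $6/16$.*

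## 4. Submodularity of Individual Depths.

### 4.1. The Main Theorem.

A real function $F$ on a lattice is **submodular** if

$$F(\mathbf x\wedge\mathbf y)+F(\mathbf x\vee\mathbf y)\le F(\mathbf x)+F(\mathbf y)$$

for all $\mathbf x,\mathbf y$. The division into cases in the next proof is the one Parker and Ram use for real-valued densities [13, Theorem 4.2]. The additional point is that the inequality survives rounding.

THEOREM 4.1. *Let $r\ge2$ and $\mathbf x,\mathbf y\in\mathcal T_n$. For every leaf $j$ and every nondecreasing convex function $f$,*

$$f(\ell_j(\mathbf x\wedge\mathbf y))+f(\ell_j(\mathbf x\vee\mathbf y))\le f(\ell_j(\mathbf x))+f(\ell_j(\mathbf y)).$$

*For every key $j$ and every nondecreasing function $h$,*

$$h(k_j(\mathbf x\wedge\mathbf y))+h(k_j(\mathbf x\vee\mathbf y))\le h(k_j(\mathbf x))+h(k_j(\mathbf y)).$$

*Consequently every convex cost is submodular on $\mathcal T_n$.*

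*Proof.* Let $\mathbf m=\min(\mathbf x,\mathbf y)$ and $\mathbf M=\max(\mathbf x,\mathbf y)$. The points $m_j,M_j$ are $x_j,y_j$ in some order. So the inequality for keys follows from Theorem 3.2(e) and its reflection.

For leaf $j$, put

$$p=\ell_j(\mathbf x),\qquad q=\ell_j(\mathbf y),\qquad \mu=m_j-m_{j-1},\qquad \nu=M_j-M_{j-1}.$$

There are two cases.

1. The differences $x_{j-1}-y_{j-1}$ and $x_j-y_j$ are both $\le0$ or both $\ge0$. Then $\mu,\nu$ are $r^{-p},r^{-q}$ in some order. By Theorem 3.2(d) and its reflection, one of the depths $\ell_j(\mathbf x\wedge\mathbf y)$, $\ell_j(\mathbf x\vee\mathbf y)$ is at most $p$ and the other is at most $q$. The inequality follows because $f$ is nondecreasing.

2. The two differences have strictly opposite signs. By symmetry we may assume
$$x_{j-1}<y_{j-1}<y_j<x_j .$$
Then $p<q$, and all four points are multiples of $r^{-q}$. The numbers $\mu=y_j-x_{j-1}$ and $\nu=x_j-y_{j-1}$ both exceed $r^{-q}$ and both have residue 1. By (2.1),
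$$\min(\mu,\nu)\ge r^{-(q-1)}.$$
Also $\mu+\nu=r^{-p}+r^{-q}$, so
$$\max(\mu,\nu)>\tfrac12\,r^{-p}\ge r^{-(p+1)}.$$
By Theorem 3.2(d) and its reflection, one of the two new depths is at most $q-1$ and the other is at most $p+1$. The left side of the inequality is therefore at most $f(p+1)+f(q-1)$. This is at most $f(p)+f(q)$, since $\Delta f(p)\le\Delta f(q-1)$.

Summing over leaves and keys gives the last statement. □

The choice of lattice matters. In the rotation (Tamari) lattice, the trees ⟨ 2 3 3 1 ⟩ and ⟨ 2 2 2 2 ⟩ have bounds ⟨ 3 3 2 1 ⟩ and ⟨ 1 2 3 3 ⟩. Since $9+9>9+8$, even the unweighted path-length is not submodular there.

### 4.2. The Admissible Weights for Ordered Binary Trees.

The **defect** of a pair of trees in a lattice is the vector

$$\boldsymbol\delta=\boldsymbol\ell(\mathbf x)+\boldsymbol\ell(\mathbf y)-\boldsymbol\ell(\mathrm{glb})-\boldsymbol\ell(\mathrm{lub}).$$

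Thus $g_{\mathbf w}$ is submodular iff $\mathbf w\cdot\boldsymbol\delta\ge0$ for every pair. Let $\mathbf e_j$ denote the $j$-th unit vector. We first identify positions at which rounding has no effect.

THEOREM 4.2. *Let $r=2$, let $\mathbf x,\mathbf y\in\mathcal T_n$, and put $\mathbf m=\min(\mathbf x,\mathbf y)$ and $\mathbf z=\mathbf x\wedge\mathbf y$. Then $z_1=m_1$. Also $z_j=m_j$ whenever $z_j=1-2^{-d}$ for some integer $d\ge0$.*

*Proof.* The interval $[0,m_1]$ is a cell, so $z_1=m_1$.

We prove the second statement by induction on $j$, the case $j=0$ being trivial. Suppose $j\ge1$ and $z_j=1-2^{-d}$, so that $j<n$ and $d\ge1$. If $Z_j$ is a right child, Theorem 3.2(c) applies. Otherwise its parent has midpoint $z_j$, and so is the cell $[1-2^{1-d},1]$. Then $z_{j-1}=1-2^{1-d}$, and by induction $z_{j-1}=m_{j-1}$. Say $m_{j-1}=x_{j-1}$. The cell $X_j$ starts at $1-2^{1-d}$ and does not reach 1, so $x_j\le z_j$. Hence $m_j=z_j$. □

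THEOREM 4.3. *Let $r=2$, $n\ge6$, and let $\mathbf w$ be any real sequence of length $n$. Then $g_{\mathbf w}$ is submodular on $\mathcal T_n$* **iff** *$w_j\ge0$ for $2\le j\le n-1$.*

*Proof.* In a binary tree the point with index $n-1$ has the form $1-2^{-d}$. So by Theorem 4.2 the glb agrees with $\min(\mathbf x,\mathbf y)$ at indices $1$ and $n-1$. By reflection the lub agrees with $\max(\mathbf x,\mathbf y)$ at these indices. Hence $\delta_1=\delta_n=0$. By Theorem 4.1 the other entries of $\boldsymbol\delta$ are nonnegative, so the condition is sufficient.

For the converse, fix a tree with $n-4$ leaves, and substitute the members of $\mathcal T_5$ for its $i$-th leaf. This is an order embedding of $\mathcal T_5$ in $\mathcal T_n$. Its image consists of all trees with prescribed values of $x_j$ for $j\le i-1$ and $j\ge i+4$. The image is therefore an interval of $\mathcal T_n$, and the embedding preserves glbs and lubs.

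The pair in Table 3.1 has defect $\mathbf e_2$, and its reflection has defect $\mathbf e_4$. After substitution these become $\mathbf e_{i+1}$ and $\mathbf e_{i+3}$. As $i$ runs from 1 to $n-4$, we obtain all of $\mathbf e_2,\dots,\mathbf e_{n-1}$. □

The same example shows that, for $r=2$, the hypotheses on $f$ and $h$ in Theorem 4.1 are needed except at the top few levels. In Table 3.1, passing from $\mathbf x,\mathbf y$ to their bounds changes the depths of leaf 2 from $4,3$ to $3,3$. It changes those of leaf 3 from $4,2$ to $3,3$, and those of key 2 from $3,1$ to $1,2$. Substitute the example for a leaf of depth $d\ge0$. If the inequalities of Theorem 4.1 are to hold for all $n$ and $j$, we must have

$$f(d+3)\le f(d+4),\qquad 2f(d+3)\le f(d+2)+f(d+4),\qquad h(d+2)\le h(d+3).$$

## 5. The Imbalance Lattice of $r$-ary Trees.

Call a tree **ascending** if $\ell_1\le\cdots\le\ell_n$, or equivalently if its distribution sequence is concave. Let $\mathcal I_n\subseteq\mathcal T_n$ be the set of ascending trees. Every ascending sequence of nonnegative integers with $\sum_j r^{-\ell_j}=1$ is the path-length sequence of a member of $\mathcal I_n$, because each partial sum $x_{j-1}$ is a multiple of $r^{-\ell_j}$. An $r$-ary Huffman code minimizes $g_{\mathbf w}$ over $\mathcal I_n$, once the weights are put in descending order and padded with the fewest zeros that make $n\equiv1\pmod{r-1}$.

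We order $\mathcal I_n$ as a subset of $\mathcal T_n$, smaller meaning more balanced. For $r=2$ this is the imbalance order. Parker and Ram define that order by exchanges, and show that it is the comparison of partial Kraft sums [13, Theorem 3.17]. The latter description is taken as the definition in [5, 6].

### 5.1. The Ascending Closure of a Tree.

DEFINITION 5.1. *A cost $F(\mathbf x)=\sum_{j=1}^n f_j(\ell_j(\mathbf x))$ is* **tapered** *if each $f_j$ is nondecreasing and convex, and*

$$\Delta f_j(d)\ge\Delta f_{j+r}(d)\qquad(d\ge0,\ \ 1\le j\le n-r).$$

For example, $\sum_j w_j\,\varphi(\ell_j)$ is tapered if $\varphi$ is nondecreasing and convex, the weights are nonnegative, and $w_j\ge w_{j+r}$.

The next proof repeats a local exchange that loses no upper bound. Foldes, Parker, and Radeleczki [5] use a reduction of this kind for lower bounds of ascending binary trees. The construction is also analogous to that of joins in the dominance lattice of integer partitions [4].

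THEOREM 5.2. *For each $\mathbf u\in\mathcal T_n$ there is a least ascending tree $\overline{\mathbf u}\ge\mathbf u$. It satisfies $F(\overline{\mathbf u})\le F(\mathbf u)$ for every tapered cost $F$.*

*Proof.* Suppose $\mathbf u$ is not ascending. We construct a tree $\mathbf u'>\mathbf u$ that has the same ascending upper bounds as $\mathbf u$, and that satisfies $F(\mathbf u')\le F(\mathbf u)$ for all tapered $F$. Since $\mathcal T_n$ is finite, repeating this step ends at an ascending tree with the required properties.

*The exchange.* Let $j$ be least with $\ell_j(\mathbf u)>\ell_{j+1}(\mathbf u)$, and call these two depths $p>q$. The point $u_j$ is a multiple of $r^{-q}$, hence of $r^{-(p-1)}$. So $U_j$ is the last child of its parent $Q$. By the choice of $j$, no leaf inside $Q$ is deeper than $p$. Thus the children of $Q$ are the leaves $i,\dots,j$, where $i=j-r+1$.

Form $\mathbf u'$ by making $Q$ a leaf and splitting $U_{j+1}$ into its children. In positions $i,\dots,i+r$ the path-lengths change as follows:

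$$\langle\ \overbrace{p\ \cdots\ p}^{r}\ \ q\ \rangle\quad\longrightarrow\quad\langle\ (p-1)\ \ \overbrace{(q+1)\ \cdots\ (q+1)}^{r}\ \rangle .$$

The new points are

$$u'_{i+c}=\Big(1-\frac cr\Big)u_j+\frac cr\,u_{j+1}\qquad(0\le c\le r), \tag{5.1}$$

and all other points are unchanged. Hence $\mathbf u'>\mathbf u$.

*Upper bounds.* Let $\mathbf s\ge\mathbf u$ be ascending. By concavity,

$$s_j\ge\tfrac12(s_{j-1}+s_{j+1})\ge\tfrac12(u_{j-1}+u_{j+1})>u_j .$$

We claim that $s_i\ge u_j$. If not, then $u_i\le s_i<u_j$, so $s_i$ is interior to $Q$. Then $Q$ is an internal node of $\mathbf s$, and its right endpoint $u_j$ equals $s_{j'}$ for some index $j'$. From $s_i<u_j<s_j$ we get $i<j'<j$, so $0<j-j'<r-1$. But comparing residues gives $j'\equiv j\pmod{r-1}$. This contradiction proves the claim.

We now have $s_i\ge u_j$ and $s_{i+r}\ge u_{j+1}$. Concavity of $\mathbf s$ and (5.1) give $\mathbf s\ge\mathbf u'$.

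*Cost.* In positions $i+1,\dots,j$ the depth changes from $p$ to $q+1\le p$, which cannot increase the cost. Therefore

$$F(\mathbf u)-F(\mathbf u')\ \ge\ \Delta f_i(p-1)-\Delta f_{i+r}(q)\ \ge\ \Delta f_i(q)-\Delta f_{i+r}(q)\ \ge\ 0 .\qquad\square$$

### 5.2. Submodularity on the Imbalance Lattice.

THEOREM 5.3. *For every $r\ge2$, the ordered set $\mathcal I_n$ is a lattice, in which $\mathbf s$ and $\mathbf t$ have glb $\mathbf s\wedge\mathbf t$ and lub $\overline{\mathbf s\vee\mathbf t}$. Every tapered cost is submodular on this lattice.*

*Proof.* Both $\mathbf s$ and $\mathbf t$ are ascending upper bounds of $\mathbf s\wedge\mathbf t$, so $\overline{\mathbf s\wedge\mathbf t}\le\mathbf s,\mathbf t$. Hence $\overline{\mathbf s\wedge\mathbf t}=\mathbf s\wedge\mathbf t$. This tree is therefore ascending, and is the glb in $\mathcal I_n$. The formula for the lub is immediate from Theorem 5.2. For tapered $F$, Theorems 5.2 and 4.1 give

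$$F(\mathbf s\wedge\mathbf t)+F(\overline{\mathbf s\vee\mathbf t})\ \le\ F(\mathbf s\wedge\mathbf t)+F(\mathbf s\vee\mathbf t)\ \le\ F(\mathbf s)+F(\mathbf t).\qquad\square$$

Taking $r=2$ and $f_j(d)=w_jd$, with $\mathbf w$ positive and descending, recovers Theorems 3.18 and 4.3 of [13]. The formulas for the bounds also supply rounding algorithms of the kind suggested in [13, Section 6.1].

### 5.3. The Admissible Weights for the Binary Imbalance Lattice.

In this subsection $r=2$, and defects are taken in $\mathcal I_n$. Table 5.1 lists three pairs, with bounds computed from Theorems 3.3 and 5.2. The third pair also appears in [13]. The negative entries of the first two defects show that individual depths are not submodular on $\mathcal I_n$. So Theorem 4.1 does require the larger lattice.

| $\mathbf s$ | $\mathbf t$ | $\mathbf s\wedge\mathbf t$ | $\mathbf s\vee\mathbf t$ | $\overline{\mathbf s\vee\mathbf t}$ | $\boldsymbol\delta$ |
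|---|---|---|---|---|---|
| 144444444 | 223344455 | 223444444 | 144344455 | 134444455 | $\mathbf e_2-\mathbf e_4$ |
| 223444444 | 233333455 | 233334444 | 223443455 | 223344455 | $\mathbf e_4-\mathbf e_6$ |
| 124555555 | 222345677 | 222445555 | 124445677 | 124445677 | $\mathbf e_5$ |

TABLE 5.1. *Three pairs in the binary lattice $\mathcal I_9$, written as path-length sequences.*

Near the two ends of a sequence the defect is restricted.

THEOREM 5.4. *Let $r=2$ and $n\ge5$, and let $\mathbf s,\mathbf t\in\mathcal I_n$ have glb $\mathbf z$ and lub $\mathbf v$ in $\mathcal I_n$.*

(a) *The depths $\ell_1(\mathbf z),\ell_1(\mathbf v)$ are $\ell_1(\mathbf s),\ell_1(\mathbf t)$ in some order.*

(b) *After possibly interchanging $\mathbf s$ and $\mathbf t$, the last four path-lengths of $\mathbf z$ are those of $\mathbf s$, the last three path-lengths of $\mathbf v$ are those of $\mathbf t$, and $\ell_{n-3}(\mathbf v)\ge\ell_{n-3}(\mathbf t)$.*

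*In particular $\delta_1=\delta_{n-2}=\delta_{n-1}=\delta_n=0$ and $\delta_{n-3}\le0$.*

*Proof.* (a) By Theorem 4.2, $\ell_1(\mathbf z)$ is the larger of $\ell_1(\mathbf s)$ and $\ell_1(\mathbf t)$. Let $D$ be the smaller. All leaves of $\mathbf s$ and $\mathbf t$ have depth at least $D$, so $n\ge2^D$. Define an ascending tree $\mathbf u$ by

$$u_j=j\,2^{-D}\quad(j<2^D),\qquad u_j=\tfrac12(1+u_{j-1})\quad(2^D\le j<n),\qquad u_n=1.$$

Every binary tree $\mathbf x$ satisfies $x_j\le\frac12(1+x_{j-1})$ for $j<n$, since $1-x_j$ is a positive multiple of the length of $X_j$. Induction on $j$ now gives $\mathbf s,\mathbf t\le\mathbf u$. Hence $\mathbf v\le\mathbf u$, and

$$2^{-D}=\max(s_1,t_1)\le v_1\le u_1=2^{-D}.$$

(b) An ascending binary tree $\mathbf x$ of height $q$ has one of three endings:

| last four path-lengths | $(1-x_{n-4},\ \dots,\ 1-x_{n-1})$ |
|---|---|
| $(q-2)\ \ (q-1)\ \ q\ \ q$ | $2^{-q}\,(8,4,2,1)$ |
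| $(q-1)\ \ (q-1)\ \ q\ \ q$ | $2^{-q}\,(6,4,2,1)$ |
| $q\ \ q\ \ q\ \ q$ | $2^{-q}\,(4,3,2,1)$ |

To see this, note that every level below the root has an even number of nodes. If level $q$ has only two leaves, then level $q-1$ has one internal node and an odd number of leaves. If that number is one, then level $q-2$ has one internal node and at least one leaf.

List all endings by increasing $q$, and for equal $q$ in the order shown. Along this list the vectors in the second column are distinct and decrease weakly in every coordinate, while the last three path-lengths increase weakly. Name the two trees so that the ending of $\mathbf s$ comes no later than that of $\mathbf t$.

Consider first the glb. For $n-4\le j<n$ we have $\min(s_j,t_j)=s_j$, and $1-s_j$ has the form $2^{-d}$ or $3\cdot2^{-d}$. In the first case the cell $N(s_j)$ ends at 1, and in the second case its parent does. Suppose $z_j\ne s_j$. By Theorem 3.2(a), $N(z_j)$ contains $N(s_j)$, and the inclusion is strict because the midpoints differ. So $N(z_j)$ ends at 1, and $1-z_j$ is a power of 2. Theorem 4.2 then gives $z_j=s_j$, a contradiction. Thus $\mathbf z$ has the ending of $\mathbf s$.

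For the lub, we first show that

$$\ell_i(\mathbf v)\le\max(\ell_i(\mathbf s),\ell_i(\mathbf t))\qquad\text{for every } i. \tag{5.2}$$

Let $D$ now denote this maximum. Take $f_j(d)=\max(0,d-D)$ for $j\le i$, and $f_j=0$ for $j>i$. This cost is tapered and nonnegative, and it vanishes at $\mathbf s$ and $\mathbf t$. By Theorem 5.3 it vanishes at $\mathbf v$, which proves (5.2).

Since $\mathbf v\ge\mathbf t$, the ending of $\mathbf v$ comes no earlier than that of $\mathbf t$. So $\ell_i(\mathbf v)\ge\ell_i(\mathbf t)\ge\ell_i(\mathbf s)$ for $i\ge n-2$, and (5.2) forces $\ell_i(\mathbf v)=\ell_i(\mathbf t)$ for these $i$. The two endings are then equal, or else $\mathbf t$ has the first type and $\mathbf v$ the second, with the same $q$. Either way $\ell_{n-3}(\mathbf v)\ge\ell_{n-3}(\mathbf t)$. □

THEOREM 5.5. *Let $r=2$, $n\ge10$, and let $\mathbf w$ be any real sequence of length $n$. Then $g_{\mathbf w}$ is submodular on the imbalance lattice $\mathcal I_n$* **iff**

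$$w_j\ge w_{j+2}\quad(2\le j\le n-5),\qquad w_{n-5}\ge0,\qquad w_{n-4}\ge0 .$$

*Proof.* Suppose the conditions hold. Then $w_j\ge0$ for $2\le j\le n-4$. Define $\mathbf w'$ by

$$w'_1=w_3,\qquad w'_{n-3}=\max(w_{n-3},0),\qquad w'_{n-2}=w'_{n-1}=w'_n=0,$$

and $w'_j=w_j$ otherwise. Then $\mathbf w'$ is nonnegative and $w'_j\ge w'_{j+2}$ for all $j\le n-2$, so $g_{\mathbf w'}$ is tapered. For any defect $\boldsymbol\delta$, Theorems 5.3 and 5.4 give

$$\mathbf w\cdot\boldsymbol\delta=\mathbf w'\cdot\boldsymbol\delta+(w_{n-3}-w'_{n-3})\,\delta_{n-3}\ \ge\ 0 .$$

For the converse we lengthen the pairs in Table 5.1. For $i\ge9$, consider two maps from $\mathcal I_i$ to $\mathcal I_{i+1}$:

$$\boldsymbol\ell\mapsto\langle\,1\ \ (\ell_1+1)\cdots(\ell_i+1)\,\rangle,\qquad \boldsymbol\ell\mapsto\langle\,\ell_1\cdots\ell_{i-1}\ \ (\ell_i+1)\ \ (\ell_i+1)\,\rangle .$$

On distribution sequences, the first replaces each $x_j$ by $\frac12(1+x_j)$ and prefixes 0. The second inserts the point $\frac12(1+x_{i-1})$. So both are order embeddings.

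The image of the first map consists of the ascending trees with first path-length 1. The image of the second consists of those whose last three path-lengths are not all equal. Both images are sublattices by Theorem 5.4, so both maps preserve glbs and lubs. The first map prefixes a zero to the defect. The second appends a zero, since $\delta_i=0$.

Apply the first map $c$ times and the second $n-9-c$ times, where $0\le c\le n-9$. The pairs in Table 5.1 yield the defects

$$\mathbf e_{c+2}-\mathbf e_{c+4},\qquad \mathbf e_{c+4}-\mathbf e_{c+6},\qquad \mathbf e_{c+5}.$$

For $n\ge10$ these include $\mathbf e_j-\mathbf e_{j+2}$ for all $2\le j\le n-5$, as well as $\mathbf e_{n-5}$ and $\mathbf e_{n-4}$. So every one of the conditions is necessary. □

## 6. Applications to Optimal Trees and Dynamic Programming.

### 6.1. The Set of Optimal Trees.

The next statement follows from submodularity by a standard argument; see Topkis [14].

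THEOREM 6.1. *Let $F$ be a convex cost on $\mathcal T_n$, or a tapered cost on $\mathcal I_n$. The trees minimizing $F$ form a sublattice, so there is a least and a greatest optimal tree. Moreover, a tree is optimal iff no tree comparable with it in that lattice has smaller cost.*

*Proof.* If $\mathbf x$ and $\mathbf y$ are optimal, the costs of their glb and lub sum to at most twice the minimum, so both are optimal. If $F(\mathbf y)<F(\mathbf x)$, the costs of the glb and lub sum to less than $2F(\mathbf x)$. One of these two trees is then cheaper than $\mathbf x$, and both are comparable with $\mathbf x$. □

In particular, for every $r$ and every tapered cost there is a unique most balanced optimal tree in $\mathcal I_n$. Parker and Ram proved this for binary Huffman codes [13, Theorem 5.4].

### 6.2. The Quadrangle Inequality.

Knuth [12] showed that the root of an optimal binary search tree moves monotonically with the range of keys, and Yao [15] derived this from a quadrangle inequality. Itai [11] and Fujiwara and Jacobs [7] studied related speedups for other classes of trees and costs. Parker and Ram noted that the quadrangle inequality is itself a form of submodularity, on intervals of indices [13, Section 5.3]. We now obtain it from submodularity on trees.

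Fix a convex cost $F$. Let $0\le a<b\le n$ with $b-a\equiv1\pmod{r-1}$. A **tree on** $(a,b]$ has leaves numbered $a+1,\dots,b$ and keys numbered $a+1,\dots,b-1$. Its cost is the sum of the corresponding terms of $F$. Extend its distribution sequence by $x_j=0$ for $j\le a$ and $x_j=1$ for $j\ge b$. Let $\mathrm{opt}(a,b)$ be the minimum cost, and let $\mathbf x^{a,b}$ be the least optimal tree, which exists by Theorem 6.1.

THEOREM 6.2. *Let $0\le a\le a'<b\le b'\le n$, where $a\equiv a'$ and $b\equiv b'\equiv a+1 \pmod{r-1}$. Then, for every convex cost,*

$$\mathrm{opt}(a,b)+\mathrm{opt}(a',b')\le\mathrm{opt}(a,b')+\mathrm{opt}(a',b),\qquad\text{and}\qquad\mathbf x^{a',b'}\le\mathbf x^{a,b}.$$

*Proof.* Let $\mathbf x=\mathbf x^{a,b'}$ and $\mathbf y=\mathbf x^{a',b}$, and put $\mathbf m=\min(\mathbf x,\mathbf y)$ and $\mathbf M=\max(\mathbf x,\mathbf y)$. For $a'\le j\le b$, both $x_j$ and $y_j$ have residue $j-a'$. For $j\ge b$ we have $m_j=x_j$. As in Theorem 3.3, the sequence $m_{a'},\dots,m_{b'}$ is therefore left-aligned after renumbering. It rounds down to a tree $\mathbf z$ on $(a',b']$. By reflection, $M_a,\dots,M_b$ rounds up to a tree $\mathbf v$ on $(a,b]$.

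The leaves and keys of $\mathbf y$ occur in all four trees, and the proof of Theorem 4.1 applies to them unchanged. The leaves $j>b$ and keys $j\ge b$ occur only in $\mathbf x$ and $\mathbf z$. There $\mathbf m$ agrees with $\mathbf x$, so by Theorem 3.2(d) and (e) they are no deeper in $\mathbf z$ than in $\mathbf x$. Likewise the leaves and keys $j\le a'$ occur only in $\mathbf x$ and $\mathbf v$, and are no deeper in $\mathbf v$. Hence

$$F(\mathbf z)+F(\mathbf v)\le F(\mathbf x)+F(\mathbf y),$$

which proves the first inequality.

If $a=a'$ or $b=b'$, then $\mathbf z,\mathbf v$ are trees on the same two ranges as $\mathbf x,\mathbf y$, so both are optimal. One of $\mathbf x,\mathbf y$ is then $\mathbf x^{a,b}$, and

$$\mathbf x^{a',b'}\le\mathbf z\le\mathbf m\le\mathbf x^{a,b}.$$

In general, these two special cases give $\mathbf x^{a',b'}\le\mathbf x^{a,b'}\le\mathbf x^{a,b}$. □

The keys in the root are the indices $j$ with $x_j\in\{1/r,\dots,(r-1)/r\}$. So the second inequality says that, as the range moves right, each of the $r-1$ root keys of the least optimal tree moves weakly right. The same holds at every other internal node that the two trees share.

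Two questions remain. For $r\ge3$ our results on search trees concern full trees only, because the proofs depend on residues; they say nothing about search trees with partly filled nodes. Also, the exact sets of admissible weights in Theorems 4.3 and 5.5 are determined here only for $r=2$.
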